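# Delays at exhaustively controlled intersections with tied and nearly tied flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an intersection at which a group of flows keeps its green light until all of its queues have cleared, and a cleared queue stays empty for the rest of the green period. Boon, Adan, Winands and Down obtained a heavy-traffic limit for the delays, conditionally on conjectures about polling systems, when the busiest flow of each group leads the others by a fixed margin. We prove a limit theorem that needs neither the conjectures nor a margin. It holds uniformly over all flow ratios that are bounded away from zero. We assume renewal arrivals with unbounded interarrival times, and finite moments of some order $p>4$ for all input variables. The Gamma distribution in the earlier limit has to be truncated from below, at the root of an explicit Gaussian equation. If $\varepsilon$ is the spare capacity and $\Delta$ the smallest margin, the earlier limit is valid if and only if $\Delta^2\gg\varepsilon\log(1/\varepsilon)$. When the two busiest flows of a group are tied, delays are of order $\varepsilon^{-2}$ instead of $\varepsilon^{-1}$. We also obtain the asymptotic mean delay in every regime.

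## 1 Introduction

Opposite directions of a road usually share a green light, and they often carry similar amounts of traffic. Under exhaustive control the light stays green until the last of their queues has cleared. If one direction is much busier than the other, it nearly always finishes last. If the two are comparable, the intersection waits in every cycle for the slower of two random clearing times. Close to saturation, this loss can outweigh the all-red times and determine the size of the delays.

The queueing analysis of vehicle-actuated signals goes back to Darroch, Newell and Morris [6]. With one flow per group, the intersection is a cyclic polling system. For such systems Coffman, Puhalskii and Reiman [4, 5] found a Heavy Traffic (HT) averaging principle and proved it for two queues. Van der Mei [10] obtained the limiting delay distribution for Poisson arrivals. Olsen and Van der Mei [13] formulated the corresponding conjectures for renewal arrivals, and Van der Mei and Winands [11] treated mean delays for renewal arrivals and gated service.

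Groups of several flows were considered by Newell and Osuna [12]. Their approximate analysis of two-way streets indicates that exhaustive control is inefficient when opposing flows are nearly equal, and the mechanism described above should be credited to them. Timmerman and Boon [14] see the same effect in simulations with maximum green times. The work closest to ours is that of Boon, Adan, Winands and Down [1]. Their main result [1, Theorem 3.4] states that the delay, multiplied by the spare capacity $\varepsilon$, converges to a mixture of zero and the product of a uniform and a Gamma variable. The derivation rests on the conjectures of [13]. It requires fixed traffic proportions, with a strictly busiest flow in every group. The approximations built on it in [1] are least accurate when the two busiest flows of a group are close.

The purpose of this paper is to determine the HT behaviour without any separation between the flows. Our assumptions, listed in Section 2, are unbounded interarrival times, moments of order $p>4$, and flow ratios bounded away from zero. Under these assumptions one formula describes all regimes (Theorem 3.7): the Gamma variable must be conditioned to exceed a level $c_*$. It gives the exact range of validity of the limit in [1], a new family of limits at the boundary of that range, and the faster growth of the delays beyond it (Corollary 3.9). We do not know of an earlier limit theorem for tied or nearly tied flows.

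The proof works directly in steady state. Combining drift equations with state-space collapse is a standard method [7], and so is correcting a test function by residual interarrival times [2, 3]. The main additional ingredient is an estimate of the lost green time that is uniform in the margins. The last step, from cycle times to delays, is the fluid calculation of [1].

Section 2 specifies the model. Section 3 develops the HT analysis and ends with the main result. Section 4 contains two examples, and Section 5 lists open questions. Two proofs are given in the appendix.

## 2 Model description and notation

There are $M\ge2$ groups, which receive green in cyclic order. Group $g$ consists of the flows $\{g,j\}$, $j=1,\dots,N_g$. Flow $\{g,j\}$ has i.i.d. interarrival times $A_{g,j}=\hat A_{g,j}/\lambda_{g,j}>0$, with $\mathbb E[\hat A_{g,j}]=1$, and i.i.d. departure headways $B_{g,j}>0$. Each green period of group $g$ is preceded by an all-red time distributed as $R_g$. All these variables are independent. We assume $r=\sum_g\mathbb E[R_g]>0$ and number the groups so that $\mathbb E[R_1]>0$.

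During a green period the queues of the group discharge in parallel, each in order of arrival. The delay of a queued vehicle includes its own headway. Once a flow is empty, its vehicles pass without delay until the light turns red, which happens when all flows of the group are empty. A vehicle that arrives exactly at the start of green, or exactly when the last queued vehicle of its flow leaves, joins the queue. This is the model of [1].

The flow ratios are $\rho_{g,j}=\lambda_{g,j}\mathbb E[B_{g,j}]$. In each group we give the label 1 to a flow with the largest ratio, breaking ties arbitrarily, and call it *dominant*. Put
$$\rho_g=\rho_{g,1},\qquad \Delta_{g,j}=\rho_g-\rho_{g,j}\ge0,\qquad \varepsilon=1-\sum_{g=1}^M\rho_g .$$
The following assumptions hold throughout.

* **(A1)** The laws of $\hat A_{g,j}$, $B_{g,j}$ and $R_g$ are fixed and have a finite moment of order $p>4$.
* **(A2)** Each $\hat A_{g,j}$ has unbounded support.
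* **(A3)** The arrival rates vary freely, subject to $\varepsilon>0$ and $\rho_{g,j}\ge\underline\rho$ for a fixed $\underline\rho>0$.

Assumption (A2) is also made in [1, Appendix A]. We write $q=p-2>2$. The letters $K$ and $\kappa$ denote positive constants that do not depend on the arrival rates and may change from line to line.

Number the green periods by $n$, so that period $n$ belongs to group $n$ modulo $M$. A parameter with subscript $n$ refers to that group. Period $n$ has length $G_n$ and ends at time $t_n$. Let
$$D_n=t_n-t_{n-1}=R_n+G_n,\qquad I_n=R_n+\sum_{k=1}^{M-1}D_{n-k},\qquad C=D_1+\dots+D_M .$$
Thus $I_n$ is the red time before period $n$, and $C$ is a cycle time. Let $a_{n,j}>0$ be the time from $t_n$ to the next arrival in flow $\{n,j\}$. Let $\ell_{n,j}\ge a_{n,j}$ be the length of the interarrival interval that ends with this arrival.

The *state* at $t_n$ consists of $D_{n-M+2},\dots,D_n$ and the pairs $(a_{k,j},\ell_{k,j})$ for $n-M<k\le n$. The states at $t_0,t_M,t_{2M},\dots$ form a Markov chain. A *steady state* is a stationary version of this chain.

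**Theorem 2.1.** If (A1)–(A3) hold and the $\hat A_{g,j}$ have no atoms, then a steady state exists.

**Proof.** See Appendix A. ∎

The results below apply to every steady state and do not use the absence of atoms. The steady-state delay $W_{g,j}$ is defined by the usual average over vehicles. If $\mathcal N$ vehicles arrive in flow $\{g,j\}$ during $(t_{g-M},t_g]$, with delays $W^{(1)},\dots,W^{(\mathcal N)}$, then
$$\mathbb E[\varphi(W_{g,j})]=\mathbb E\Big[\sum_{k=1}^{\mathcal N}\varphi(W^{(k)})\Big]\Big/\mathbb E[\mathcal N]. \tag{2.1}$$

Finally, we need the parameters
$$\sigma_{g,j}^2=\lambda_{g,j}\big(\mathrm{Var}[B_{g,j}]+\rho_{g,j}^2\mathrm{Var}[A_{g,j}]\big),\qquad \beta_{g,j}=\frac{\rho_{g,j}}{1-\rho_{g,j}},\qquad w_{g,j}=\frac{1-\rho_g}{1-\rho_{g,j}},$$
$$\sigma^2=\sum_g\sigma_{g,1}^2,\qquad \delta=\sum_{g<h}\rho_g\rho_h,\qquad \mu=\frac{2\delta}{\sigma^2},\qquad \alpha=1+\mu r .$$
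All of them are bounded away from zero and infinity.

## 3 Heavy traffic

Let $Z_{g,j}$ be independent standard normal variables, and define
$$\psi_g(c)=\mathbb E\Big[\max_j\big(\sigma_{g,j}Z_{g,j}-\Delta_{g,j}\sqrt c\big)\Big],\qquad \psi=\sum_g\psi_g .$$
These functions are continuous, nonnegative and nonincreasing. Hence there is a unique $c_*\ge0$ with
$$\psi(c_*)=\varepsilon\sqrt{c_*}. \tag{3.1}$$
Informally, a cycle of length $c$ has $\varepsilon c$ units of spare time, and it loses $\sqrt c\,\psi(c)$ by waiting for non-dominant flows. Cycles shorter than $c_*$ therefore tend to grow. The scale of the cycle times will turn out to be
$$s=\varepsilon^{-1}+c_*,\qquad\text{which satisfies } \varepsilon^{-1}\le s\le K\varepsilon^{-2}.$$

We measure the separation between the flows by
$$\gamma_g=\min_{j\ge2}\frac{\Delta_{g,j}^2}{\sigma_{g,1}^2+\sigma_{g,j}^2},\qquad \gamma=\min_g\gamma_g ,$$
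where an empty minimum is infinite. Let $\xi_j$ be finitely many centred normal variables whose variances $v_j$ are bounded away from zero and infinity. Then
$$\log\mathbb E\big[\max_j(\xi_j-b_j)^+\big]\sim-\min_j\frac{b_j^2}{2v_j}\qquad\text{as }\min_jb_j\to\infty, \tag{3.2}$$
because the expectation lies between the largest of the numbers $\mathbb E[(\xi_j-b_j)^+]$ and their sum. For finite $\gamma$, it follows that $\log\psi(c)\sim-\gamma c/2$ when $\gamma c\to\infty$. When $\gamma c$ stays bounded, $\psi(c)$ stays bounded away from zero. The same holds for $\psi_g$ and $\gamma_g$.

**A single flow.** Consider one flow and omit its subscripts. Number its vehicles from the start of a red period. Vehicle $k$ carries the *mark* $(A_k,B_k)$, where $A_k$ is the time until the next arrival and $B_k$ is its headway. Suppose that green starts $x$ time units after the first arrival, where $x$ may be negative. Define
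$$X_k=\sum_{l\le k}(A_l-B_l),\qquad \nu=\nu(x)=\min\{k\ge0:X_k>x\},\qquad d=\mathbb E[X_1]=\frac{1-\rho}{\lambda}.$$
Exactly $\nu$ vehicles queue, and the queue clears after $T=\sum_{l\le\nu}B_l$ units of green. The next vehicle arrives $O=X_\nu-x$ time units after that. With $\zeta=\sum_{l\le\nu}(B_l-\rho A_l)$ we have
$$(1-\rho)T=\rho(x+O)+\zeta . \tag{3.3}$$
We set $A_0=0$, and note that $O\le A_\nu$ if $x\ge0$. In the next lemma, $\sigma$ is the parameter of this flow.

**Lemma 3.1.** The following hold uniformly in $x$.

1. $\|A_\nu\|_{p-1}\le K$. This is also true if all headways are replaced by zero.
2. The $L^q$ norms of $\nu-x^+/d$, $\zeta$ and $T-\beta x^+$ are at most $K\sqrt{1+x^+}$. Moreover, $\mathbb E[\zeta]=0$ and $|\mathbb E[\zeta^2]-\sigma^2x^+/(1-\rho)|\le K$.
3. $T$ can be coupled with a standard normal $Z$ so that
$$\mathbb E\big[\big(T-\beta x^+-\sigma(1-\rho)^{-3/2}\sqrt{x^+}\,Z\big)^2\big]\le K\sqrt{1+x^+}.$$

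**Proof.** We may assume $x\ge0$. Lorden's inequality [9] gives $\mathbb E[\nu(u)]\le u/d+\mathbb E[(X_1^+)^2]/d^2\le K(1+u)$ for $u\ge0$. The event $\{\nu=k+1\}$ implies $\nu>k$ and $X_k>x-A_{k+1}$. The number of $k<\nu$ with $X_k>x-u$ is at most $\nu(x)-\nu(x-u)$, whose mean is at most $\mathbb E[\nu(u)]$. Since $A_{k+1}$ is independent of the first $k$ marks, summing over $k$ gives
$$\mathbb E[A_\nu^{p-1}]\le K\,\mathbb E[(1+A_1)A_1^{p-1}].$$
This proves part 1.

For centred i.i.d. variables $\xi_l$ and a stopping time $\nu'$, we have $\mathbb E|\sum_{l\le\nu'}\xi_l|^q\le K\,\mathbb E|\xi_1|^q\,\mathbb E[(\nu')^{q/2}]$; see [8, Section 1.5]. Apply this to the walk $X_k-kd$, stopped at $\nu\wedge k$. It gives
$$d\|\nu\wedge k\|_q\le x+\|A_\nu\|_q+K\|\nu\wedge k\|_q^{1/2},$$
so $\|\nu\|_q\le K(1+x)$. The same inequality now bounds $\zeta$ and $x+O-d\nu$, and (3.3) bounds $T-\beta x$. Wald's identities give $\mathbb E[\zeta]=0$, $\mathbb E[\zeta^2]=v\mathbb E[\nu]$ with $v=\sigma^2/\lambda$, and $d\,\mathbb E[\nu]=x+\mathbb E[O]$. This proves part 2.

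For part 3, let $k=\lfloor x/d\rfloor$ and $\zeta'=\sum_{l\le k}(B_l-\rho A_l)$. Then $\mathbb E[(\zeta-\zeta')^2]=v\mathbb E|\nu-k|\le K\sqrt{1+x}$. By Skorokhod embedding, $\zeta'$ is distributed as a Brownian motion $\mathcal B$ at a stopping time $\tau'$, which is a sum of $k$ i.i.d. terms with mean $v$ and bounded variance. Hence
$$\mathbb E[(\mathcal B(\tau')-\mathcal B(vx/d))^2]=\mathbb E|\tau'-vx/d|\le K\sqrt{1+x}.$$
Glue the two couplings, and use (3.3) and $v/d=\sigma^2/(1-\rho)$. ∎

**The workload of the dominant flows.** Let $\mathcal F_n$ be generated by the state at $t_0$, by $R_1,\dots,R_n$, and by the marks of the vehicles that pass in green periods $1,\dots,n$. Let $\mathcal H_n$ be generated by $\mathcal F_{n-1}$ and $R_n$. The red time $I_n$ is $\mathcal H_n$-measurable. It does not depend on the marks of the vehicles that arrive in group $n$ after $t_{n-M}$. Given $\mathcal H_n$, the flows of group $n$ are therefore independent single flows as above, with
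$$x_{n,j}=I_n-a_{n-M,j}.$$
Write $T_{n,j}$ for their clearing times, so that $G_n=\max_jT_{n,j}$. Write $O_n,\zeta_n$ for the variables $O,\zeta$ of the dominant flow. The *overrun* $S_n=G_n-T_{n,1}$ is the green time that remains after the dominant flow has cleared. Put
$$\theta_n=\rho_n(O_n-a_{n,1}),\qquad J_n=(1-\rho_n)S_n+\theta_n,\qquad V_n=\sum_{k=0}^{M-1}\rho_{n-k}\,(t_n-t_{n-k}-a_{n-k,1}).$$
The variable $V_n$ is a proxy for the work in the dominant flows. By its definition,
$$V_n-V_{n-1}=(1-\varepsilon)D_n-\rho_n(I_n+G_n+a_{n,1}-a_{n-M,1}).$$
Substituting (3.3) gives the exact relation
$$V_n-V_{n-1}=R_n-\varepsilon D_n+J_n+\zeta_n . \tag{3.4}$$
For the cycle $(t_0,t_M]$ we use the abbreviations
$$Y=V_0/\delta,\qquad \Lambda=V_M-V_0,\qquad J=\sum_{g=1}^MJ_g,\qquad c_g=\frac{I_g}{1-\rho_g}.$$
By (3.4), $\mathbb E[\Lambda\mid\mathcal F_0]=r+\mathbb E[J-\varepsilon C\mid\mathcal F_0]$.

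Next we control the residual times. Fix a flow $j$ of group $n$. Then $G_n=\max(T_{n,j},T')$, where $T'$ is the largest of the other clearing times, or zero if there are none. Given $\mathcal H_n$, the variable $T'$ is independent of the marks of flow $j$. If flow $j$ has an arrival in $(t_{n-M},t_n]$, then $\ell_{n,j}$ equals $A_\nu$ or $A_{\nu'}$, where $\nu'=\min\{k\ge0:A_1+\dots+A_k>x_{n,j}+T'\}$. Put $L_{n,j}=A_\nu+A_{\nu'}$. Lemma 3.1(1) gives $\mathbb E[L_{n,j}^{p-1}\mid\mathcal H_n]\le K$. If there is no such arrival, then $\ell_{n,j}=\ell_{n-M,j}$ and $a_{n,j}=a_{n-M,j}-(t_n-t_{n-M})$.

Considering these two cases, we find
$$-L_{n,1}\le\theta_n\le L_{n,1}+a_{n-M,1},\qquad \theta_n=0\ \text{ if } S_n=0. \tag{3.5}$$
In the same way, for $1\le n\le M$ and $1\le k\le q$,
$$(1+a_{n,j})\ell_{n,j}^k\le\big(1+a_{n-M,j}-\min(1,R_1)\big)\ell_{n-M,j}^k+(1+L_{n,j})L_{n,j}^k ,$$
and therefore
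$$\mathbb E\big[(1+a_{n,j})\ell_{n,j}^k\mid\mathcal F_0\big]\le(1+a_{n-M,j})\ell_{n-M,j}^k-\kappa\,\ell_{n-M,j}^k+K . \tag{3.6}$$

**Lemma 3.2.** In steady state, $\|\ell_{n,j}\|_q\le K$ and $\|C\|_q\le K\varepsilon^{-2}$. For $k\in\{1,q\}$ and $1\le g\le M$, each of
$$T_{g,j}-\beta_{g,j}I_g,\qquad S_g,\qquad J_g,\qquad \Lambda,\qquad c_g-Y,\qquad C-Y$$
has $L^k$ norm at most $K\sqrt{1+\|C\|_k}$.

**Proof.** First start the chain from a fixed state. Summing (3.6) over successive cycles shows that the Cesàro averages of $\mathbb E[\ell_{n,j}^q]$ have upper limit at most $K$. Next,
$$G_n\le\beta_{n,1}I_n+\sum_j|T_{n,j}-\beta_{n,j}x_{n,j}^+| .$$
Let $u_n=\|D_n\|_q/\rho_n$ and $\bar u_n=\max_{1\le i<M}u_{n-i}$. Since $\sum_{i=1}^{M-1}\rho_{n-i}/(1-\rho_n)\le1-\varepsilon$, Lemma 3.1(2) gives
$$u_n\le(1-\varepsilon)\bar u_n+K\sqrt{1+\bar u_n}\le(1-\varepsilon/2)\bar u_n+K/\varepsilon . \tag{3.7}$$
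So $\limsup_n u_n\le K\varepsilon^{-2}$. Neither upper limit depends on the initial state. Both bounds pass to a steady state by truncating the variables and applying Fatou's lemma.

Now let $m=1+\|C\|_k$. Then $\|I_g\|_k\le Km$ and $\varepsilon m\le K\sqrt m$. Lemma 3.1(2) and the bound on the residual times give the claim for $T_{g,j}-\beta_{g,j}I_g$. Taking the maximum over $j$ gives the same bound for $G_g-\beta_{g,1}I_g$, and hence for $S_g$. The bounds for $J_g$ and $\Lambda$ follow from (3.5) and (3.4).

Consequently $z_n=D_n/\rho_n$ satisfies, for $1\le n\le M$,
$$z_n=\frac{\varepsilon z_{n-1}+\sum_{i=1}^{M-1}\rho_{n-i}z_{n-i}}{1-\rho_n}+e_n,\qquad\|e_n\|_k\le K\sqrt m .$$
The fraction is a convex combination with all weights at least $\underline\rho$. Without the errors, each of $z_1,\dots,z_{M-1}$ would give weight at least $\underline\rho$ to $z_0$, and $z_M$ would be an average of these. Writing osc for the maximum minus the minimum, we obtain
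$$\mathrm{osc}(z_1,\dots,z_M)\le(1-\underline\rho)\,\mathrm{osc}(z_{2-M},\dots,z_0)+2\sum_{n=1}^M|e_n| .$$
By stationarity, $\|\mathrm{osc}(z_{2-M},\dots,z_0)\|_k\le K\sqrt m$. The recursion extends this bound to $\mathrm{osc}(z_{2-M},\dots,z_M)$. Substituting $D_n=\rho_nz_n$ in the definitions of $C$, $c_g$ and $Y$ shows that each is within $K\sqrt m$ of $z_0$ in $L^k$. ∎

**The overrun.** The conditional mean $\mathbb E[J_g\mid\mathcal H_g]$ is a function $H_g(c_g,a)$ of $c_g$ and the vector $a=(a_{g-M,j})_j$. We write $|a|=\sum_ja_j$. The next lemma compares $H_g$ with its Gaussian counterpart, whatever the size of the margins.

**Lemma 3.3.** For each $\eta\in(0,\frac12]$ there is a $c_0$ such that, for all arrival rates, all $c\ge c_0$ and all $a$,
$$(1-\eta)\sqrt c\,\psi_g((1+\eta)c)-E_\eta(a)\le H_g(c,a)\le(1+\eta)\sqrt c\,\psi_g((1-\eta)c)+E_\eta(a).$$
Here $E_\eta(a)=\eta+K|a|\mathbf 1\{|a|>1/\eta\}$, and $K$ does not depend on $\eta$.

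**Proof.** If $N_g=1$, then $H_g=\psi_g=0$. Otherwise, omit the subscript $g$ from the flow parameters. Apply Lemma 3.1(3) to each flow independently, and replace $x_j^+$ by $I_g=(1-\rho_g)c$. This gives
$$(1-\rho_g)S_g=\max_j\big\{\sqrt c\,\xi_j-w_j\Delta_jc+e_j-e_1\big\},\qquad \xi_j=w_j^{3/2}\sigma_jZ_j-\sigma_1Z_1 . \tag{3.8}$$
The term $j=1$ is zero. The errors split as $e_j=e_j'+e_j''$, with $\|e_j'\|_2\le K(1+c)^{1/4}$ and $\|e_j''\|_2\le K(1+|a|)$. By (3.5), also $\|\theta_g\|_2\le K(1+|a|)$. All norms in this proof are conditional on $\mathcal H_g$.

It suffices to verify the inequalities eventually along any sequence on which $c\to\infty$, the arrival rates converge, and $\Delta_j\sqrt c\to u_j\in[0,\infty]$ for every $j$.

*Case 1: $u_j<\infty$ for some $j\ge2$.* We have $w_j\to1$ whenever $u_j<\infty$. Thus both $\mathbb E[\max_j(\xi_j-w_j\Delta_j\sqrt c)]$ and $\psi_g(c)$ converge to $\mathbb E[\max_j(\sigma_jZ_j-u_j)]>0$. Hence
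$$|H_g(c,a)-\sqrt c\,\psi_g(c)|\le o(\sqrt c)+K|a| .$$
The term $\eta\sqrt c\,\psi_g(c)$ absorbs $o(\sqrt c)+K/\eta$. The claim follows because $\psi_g$ is nonincreasing.

*Case 2: $u_j=\infty$ for all $j\ge2$.* Put $t=\eta/4$, $e=2\max_j|e_j|$ and $\Delta'=\min_{j\ge2}w_j\Delta_j$. By (3.8),
$$\max_j\{\sqrt c\,\xi_j-(1+t)w_j\Delta_jc\}-(e-t\Delta'c)^+\le(1-\rho_g)S_g\le\max_j\{\sqrt c\,\xi_j-(1-t)w_j\Delta_jc\}+(e-t\Delta'c)^+ .$$
Suppose that $|a|\le1/\eta$. Then
$$\mathbb E[(e-t\Delta'c)^+]\le\frac{\mathbb E[e^2]}{t\Delta'c}\le\frac{K(\sqrt c+\eta^{-2})}{t\Delta'c}\to0,$$
since $\Delta'\sqrt c\to\infty$. Moreover, (3.8) gives $\mathbb P(S_g>0)\to0$, so $\mathbb E|\theta_g|\to0$ by (3.5). If $|a|>1/\eta$, we use the last display for the $e_j'$ only, and bound the $e_j''$ and $\theta_g$ in $L^1$. In both cases the total error is $o(1)+K|a|\mathbf 1\{|a|>1/\eta\}$.

It remains to compare the Gaussian terms. If $\gamma_g$ has a positive limit, all of them tend to zero, even after multiplication by $\sqrt c$. If $\gamma_g\to0$, then only flows with $\Delta_j\to0$, and hence $w_j\to1$, affect the minimum in (3.2). Therefore
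$$\log\mathbb E\big[\max_j\{\xi_j-(1\pm t)w_j\Delta_j\sqrt c\}\big]\sim-(1\pm t)^2\gamma_gc/2,\qquad\log\psi_g((1\pm\eta)c)\sim-(1\pm\eta)\gamma_gc/2 .$$
Since $(1+t)^2<1+\eta$ and $(1-t)^2>1-\eta$, the required inequalities hold eventually. ∎

By Lemma 3.2, the steady-state mean of $E_\eta(a)$ tends to zero with $\eta$, uniformly in the arrival rates.

**The cycle time.** From now on the system is in steady state and $\varepsilon$ is sufficiently small. We first show that $s$ is the correct scale.

**Lemma 3.4.** $\|C\|_q\le Ks$.

**Proof.** Let $m=1+\|C\|_q$. We may assume $m\ge s$. Put $P=(Y-2s)^+$, so that $\|P\|_q\le Km$. The mean of $P^q$ does not change over a cycle. Taylor's formula, Hölder's inequality and Lemma 3.2 give
$$\mathbb E[P^{q-1}(\varepsilon C-J)]\le K\,\mathbb E\big[P^{q-1}+P^{q-2}\Lambda^2+|\Lambda|^q\big]\le Km^{q-1}.$$
On $\{c_g<2s\}$ we have $P\le|Y-c_g|$. This event therefore contributes at most $Km^{q/2}\le Km^{q-1}$ to $\mathbb E[P^{q-1}J_g]$. On $\{c_g\ge2s\}$ we have $\psi_g(c_g/2)\le\psi(c_*)\le\varepsilon\sqrt s$. Lemma 3.3 with $\eta=\frac12$ then gives $H_g\le\frac32\varepsilon\sqrt{sc_g}+K(1+|a|)$. Hence
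$$\varepsilon\,\mathbb E[P^{q-1}C]\le Km^{q-1}\big(1+\varepsilon\sqrt{sm}\big).$$
Since $P\le C+|C-Y|$ and $\varepsilon^{-1}\le s\le m$, we conclude that $\mathbb E[P^q]\le Km^q\sqrt{s/m}$. On the other hand, $m\le\|P\|_q+2s+K\sqrt m$. These two inequalities force $s/m\ge\kappa$. ∎

All the variables listed in Lemma 3.2 thus have $L^q$ norm at most $K\sqrt s$. Put $y=Y/s$. Let $\chi$ be a bounded function with two bounded derivatives, and let $f'=\chi$. Expanding the identity $\mathbb E[f(y+\Lambda/(\delta s))]=\mathbb E[f(y)]$ and multiplying by $\delta s$ gives
$$\mathbb E[\chi(y)(r+J-\varepsilon C)]+\frac{\mathbb E[\chi'(y)\Lambda^2]}{2\delta s}\longrightarrow0\qquad(\varepsilon\to0). \tag{3.9}$$
Indeed, with $q'=\min(q,3)>2$, the remainder is at most $Ks^{1-q'}\mathbb E|\Lambda|^{q'}\le Ks^{1-q'/2}$.

**Lemma 3.5.** $\mathbb E[C]\ge\kappa s$.

**Proof.** See Appendix B. The difficulty is that dominant vehicles pass freely during an overrun, so that $J$ may have negative mean in short cycles. ∎

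Consider any sequence of steady states with $\varepsilon\to0$. After passing to a subsequence, we may assume that the dominant flows are fixed, that the arrival rates converge, that $\varepsilon s\to\omega\in[1,\infty]$, and that the law of $y$ converges to a law $Q$. Then
$$c_*/s\to y_*:=1-1/\omega .$$
By Lemmas 3.2, 3.4 and 3.5, $Q$ is concentrated on $[0,\infty)$ and has a finite, positive mean. Let $\hat Q(\mathrm dz)=zQ(\mathrm dz)/\int u\,Q(\mathrm du)$ be its length-biased version. In statements about limits, all parameters take their limiting values.

**Lemma 3.6.** If $\omega=\infty$, then $\hat Q$ is the point mass at 1. If $\omega<\infty$, then $\hat Q$ has a density proportional to $z^{\alpha-1}e^{-\mu\omega z}\mathbf 1\{z>y_*\}$.

**Proof.** Let $\chi\ge0$ be smooth with compact support in $(0,\infty)$. We claim that, for every $\eta\in(0,1)$,
$$(1-\eta)\mathbb E\big[\chi(y)\sqrt Y\psi((1+\eta)Y)\big]-o(1)\le\mathbb E[\chi(y)J]\le(1+\eta)\mathbb E\big[\chi(y)\sqrt Y\psi((1-\eta)Y)\big]+o(1). \tag{3.10}$$
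To see this, take $\eta'\le\eta/4$ and apply Lemma 3.3 with $\eta'$ on the event $\{|c_g-Y|\le\eta'Y\}\in\mathcal H_g$. The part of the complement on which $\chi(y)>0$ has probability $\mathcal O(s^{-q/2})$. By Hölder's inequality it contributes $\mathcal O(s^{1-q/2})=o(1)$ to each term. The remaining error $\mathbb E[E_{\eta'}(a)]$ can be made arbitrarily small, which proves (3.10).

*The case $\omega=\infty$.* Dividing (3.9) by $\varepsilon s$ gives $\mathbb E[\chi(y)J]/(\varepsilon s)\to\int z\chi(z)Q(\mathrm dz)$. Suppose that $\chi$ is supported in $(1,\infty)$ and $\eta$ is small. On its support, $\psi((1-\eta)Y)\le\psi(c_*)\sim\varepsilon\sqrt s$. Letting $\eta\to0$ in (3.10), we find
$$\int(z-\sqrt z)\chi(z)Q(\mathrm dz)\le0 .$$
So $Q((1,\infty))=0$. For $\chi$ supported in $(0,1)$, the lower bound in (3.10) gives the reverse inequality, and so $Q((0,1))=0$.

*The case $\omega<\infty$.* We first show that the Gaussian loss has a sharp cut-off at $y_*$:
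$$\sqrt s\,\psi(zs)\to0\quad\text{for }z>y_*,\qquad\sqrt s\,\psi(zs)\to\infty\quad\text{for }0<z<y_* . \tag{3.11}$$
This is trivial if all groups have one flow. Otherwise, note that $\sqrt s\,\psi(c_*)\to\omega\sqrt{y_*}$ by (3.1). In particular $\psi(s)\to0$. Hence $\gamma s\to\infty$, and $\log\psi(zs)\sim-\gamma sz/2$ for every $z>0$. If $z>z'>y_*$, then $\psi(z's)\le Ks^{-1/2}$, so
$$\psi(zs)=\psi(z's)^{z/z'+o(1)}=o(s^{-1/2}).$$
If $z<z'<y_*$, then $\psi(z's)\ge\kappa s^{-1/2}$, and the same identity gives the second part of (3.11).

Next we evaluate the second term in (3.9). For $j\ge2$ we have $\beta_{g,1}-\beta_{g,j}\ge\kappa\sqrt\gamma\gg s^{-1/2}$. By Lemma 3.2, $\mathbb P(S_g>0,\,y\ge z)\to0$ for each $z>0$. Since $q>2$, it follows that $\mathbb E[S_g^2;\,y\ge z]=o(s)$. The variables $R_g$, $\varepsilon C$ and $\theta_g$ are bounded in $L^2$. By (3.4), we may therefore replace $\Lambda$ on $\{y\ge z\}$ by the sum of the martingale differences $\zeta_g$. By Lemmas 3.1(2) and 3.2, their conditional variances add up to $\sigma^2Y$, with an $L^1$ error of at most $K\sqrt s$.

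Thus, for smooth $\chi$ that vanishes near $(-\infty,0]$ and has a compactly supported derivative, (3.9) becomes
$$\int\Big[(r-\omega z)\chi(z)+\frac z\mu\chi'(z)\Big]Q(\mathrm dz)=-\lim\mathbb E[\chi(y)J]. \tag{3.12}$$
We use this equation three times.

* Let $\chi\ge0$ have compact support in $(0,y_*)$. If $\int\chi\,\mathrm dQ>0$, then (3.10) and (3.11) make the right-hand side infinite. Hence $Q((0,y_*))=0$.
* Let $\chi$ have compact support in $(y_*,\infty)$. The right-hand side is zero by (3.10) and (3.11), first for $\chi\ge0$ and then by linearity. So $\hat Q'=(\mu r/z-\mu\omega)\hat Q$ on $(y_*,\infty)$, in the sense of distributions. The solutions are the multiples of $z^{\alpha-1}e^{-\mu\omega z}$.
* If $y_*>0$, let $\chi$ increase from 0 to 1. By (3.5), $\mathbb E[\chi(y)J]\ge-K$. So (3.12) bounds $\chi'(y_*)Q(\{y_*\})$ by a constant that does not depend on $\chi$. As $\chi'(y_*)$ can be arbitrarily large, $Q(\{y_*\})=0$.

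Since $\hat Q$ has no mass at zero, this completes the proof. ∎

**The delays.** We can now state the main result. Let $\Gamma_*$ have the Gamma distribution with shape $\alpha$ and rate $\mu\varepsilon$, conditioned to exceed $c_*$. Independently of $\Gamma_*$, let
$$\Theta_{g,j}=\begin{cases}0&\text{with probability }1-w_{g,j},\\(1-\rho_g)U&\text{with probability }w_{g,j},\end{cases}$$
where $U$ is uniform on $[0,1]$. Let $d_k$ denote the Wasserstein distance of order $k$, that is, the smallest $L^k$ distance over all couplings.

**Theorem 3.7.** Assume (A1)–(A3), and let $1\le k<p-3$. For every flow $\{g,j\}$,
$$\frac{d_k\big(W_{g,j},\ \Theta_{g,j}\Gamma_*\big)}{\varepsilon^{-1}+c_*}\longrightarrow0\qquad\text{as }\varepsilon\to0,$$
uniformly over all arrival rates and all steady states.

**Proof.** It suffices to prove convergence along the subsequences chosen before Lemma 3.6.

First, $\Gamma_*/s$ converges in law to $\hat Q$, with all moments. For $\omega<\infty$ this follows from the form of its density. For $\omega=\infty$, the variable $\varepsilon(\Gamma_*-c_*)$ has a density proportional to $(1+u/(\varepsilon c_*))^{\alpha-1}e^{-\mu u}$ on $u>0$. Its moments are bounded, so $\Gamma_*/s\to1$.

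Now consider flow $\{g,j\}$ during $(t_{g-M},t_g]$, in the single-flow notation. By Lemmas 3.1, 3.2 and 3.4, the differences
$$\frac xs-(1-\rho_g)y,\qquad\frac\nu s-\lambda w_{g,j}y,\qquad\frac{t_g-t_{g-M}}s-y$$
tend to zero in probability. Vehicle $i\le\nu$ has delay $x-X_{i-1}+B_i$, and the other vehicles have delay zero. By the functional law of large numbers, $\mathcal N/s-\lambda y$ and $\max_{i\le\nu}(|X_{i-1}-id|+B_i)/s$ also tend to zero in probability. For bounded Lipschitz $\varphi$, a Riemann sum now gives
$$\frac1s\sum_{i=1}^{\mathcal N}\varphi(W^{(i)}/s)-\lambda y\Big[(1-w_{g,j})\varphi(0)+w_{g,j}\int_0^1\varphi\big((1-\rho_g)yu\big)\,\mathrm du\Big]\to0 \tag{3.13}$$
in probability.

To take expectations, observe that
$$\mathcal N\le2\lambda(t_g-t_{g-M})+\sup_{i\ge1}\big(i-2\hat A_1-\dots-2\hat A_{i-1}\big).$$
The supremum is that of a random walk with negative drift and steps bounded above, so all its moments are finite. Hence $\|\mathcal N\|_q\le Ks$, and (3.13) holds in $L^1$. Taking $\varphi=1$ gives $\mathbb E[\mathcal N]/s\to\lambda\int zQ(\mathrm dz)>0$. By (2.1), $W_{g,j}/s$ converges in law to the product of $\Theta_{g,j}$ and an independent variable with law $\hat Q$. This is also the limit of $\Theta_{g,j}\Gamma_*/s$.

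Finally, no delay exceeds $t_g-t_{g-M}$. Therefore
$$\mathbb E[W_{g,j}^{q-1}]\le\mathbb E[\mathcal N(t_g-t_{g-M})^{q-1}]/\mathbb E[\mathcal N]\le Ks^{q-1}.$$
As $k<q-1$, the convergence holds in $d_k$. ∎

**Corollary 3.8.** Under (A1)–(A3), uniformly as $\varepsilon\to0$,
$$\mathbb E[W_{g,j}]\sim\frac{(1-\rho_g)^2}{2(1-\rho_{g,j})}\cdot\frac{\Gamma(\alpha+1,\mu\varepsilon c_*)}{\mu\varepsilon\,\Gamma(\alpha,\mu\varepsilon c_*)},\qquad\text{where }\Gamma(\alpha,z)=\int_z^\infty t^{\alpha-1}e^{-t}\,\mathrm dt .$$

**Proof.** The right-hand side equals $\mathbb E[\Theta_{g,j}\Gamma_*]$. It is at least $\kappa s$, because $\mathbb E[\Gamma_*]\ge\max(c_*,\alpha/(\mu\varepsilon))$. Apply Theorem 3.7 with $k=1$. ∎

Solving (3.1) asymptotically makes the different regimes explicit.

**Corollary 3.9.** Assume (A1)–(A3), and suppose that some group has at least two flows. Let the arrival rates converge, with $\varepsilon\to0$ and fixed dominant flows. Put
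$$\tau=\varepsilon\log(1/\varepsilon)/\gamma\in(0,\infty].$$
Let $\Gamma^{(z)}$ be a Gamma variable with shape $\alpha$ and rate $\mu$, conditioned to exceed $z$ and independent of $\Theta_{g,j}$.

1. If $\tau\to\tau_0<\infty$, then $\varepsilon W_{g,j}\xrightarrow{d}\Theta_{g,j}\Gamma^{(\tau_0)}$.
2. If $\tau\to\infty$ and $\gamma/\varepsilon^2\to\infty$, then $\gamma W_{g,j}/\log(\gamma/\varepsilon^2)\xrightarrow{d}\Theta_{g,j}$.
3. Suppose that $\Delta_{h,i}/\varepsilon\to b_{h,i}\in[0,\infty]$ for all flows, with $b_{h,i}<\infty$ for at least one non-dominant flow. Then $\varepsilon^2W_{g,j}\xrightarrow{d}u^2\Theta_{g,j}$, where $u$ is the positive root of
$$u=\sum_h\mathbb E\big[\max_i(\sigma_{h,i}Z_{h,i}-b_{h,i}u)\big].$$

In each case the moments of positive order below $p-3$ converge as well. The limit of [1, Theorem 3.4], namely $\varepsilon W_{g,j}\xrightarrow{d}\Theta_{g,j}\Gamma^{(0)}$, holds if and only if $\tau\to0$.

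**Proof.** By (3.1), the number $\varepsilon\sqrt{c_*}$ solves the equation in part 3 with $\Delta_{h,i}/\varepsilon$ in place of $b_{h,i}$. Under the hypothesis of part 3, the right-hand side converges for each $u>0$ to a positive, continuous, nonincreasing function. So the roots converge, and $c_*\sim u^2\varepsilon^{-2}$.

Suppose instead that $\gamma/\varepsilon^2\to\infty$, and put $z=\gamma c_*$. Then (3.1) reads $\psi(c_*)=\sqrt{z\varepsilon^2/\gamma}$. If $z$ were bounded along a subsequence, only the right-hand side would tend to zero. So $z\to\infty$, and (3.2) gives $z\sim\log(\gamma/\varepsilon^2)$. Consequently,
$$\varepsilon c_*\sim\frac\varepsilon\gamma\log\frac\gamma{\varepsilon^2}=\tau+\frac\varepsilon\gamma\log\frac\gamma\varepsilon .$$
If $\tau\to\tau_0<\infty$, then $\varepsilon/\gamma\to0$ and $\varepsilon c_*\to\tau_0$. If $\tau\to\infty$, then $\varepsilon c_*\to\infty$. Indeed, the middle expression is at least $\tau/2$ when $\gamma\ge\varepsilon^{3/2}$, and eventually at least $\varepsilon^{-1/2}$ otherwise. Parts 1–3 now follow from Theorem 3.7.

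If $\tau\not\to0$, there is a subsequence to which part 1 with $\tau_0>0$, part 2 or part 3 applies. In the first case the limit has a larger mean than $\Theta_{g,j}\Gamma^{(0)}$. In the other two cases $\varepsilon W_{g,j}$ is not tight. ∎

**Remark 3.10.** When $\tau\to0$, Corollary 3.8 reduces to
$$\varepsilon\,\mathbb E[W_{g,j}]\to\frac{(1-\rho_g)^2}{1-\rho_{g,j}}\Big(\frac r2+\frac{\sigma^2}{4\delta}\Big).$$
This is the mean of the distribution in [1, Theorem 3.4]. The corollary that follows that theorem in the arXiv version prints $\sigma^2/\delta$ in place of $\sigma^2/(4\delta)$.

## 4 Examples

### Example 1: Fixed traffic proportions

In [1], all arrival rates are multiplied by a common factor. If every group has a strictly busiest flow, then $\gamma$ stays bounded away from zero. Our results then prove [1, Theorem 3.4] under (A1)–(A2), without the conjectures of [13].

If the largest flow ratio of even one group is attained twice, part 3 of Corollary 3.9 applies, with
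$$u=\sum_h\mathbb E\Big[\max_{i:\,\Delta_{h,i}=0}\sigma_{h,i}Z_{h,i}\Big]>0 .$$
The mean delay of *every* flow is then of order $\varepsilon^{-2}$. Positive delays are asymptotically uniform, and the all-red times disappear from the limit.

### Example 2: Two crossing two-way streets

Take two groups of two flows, with Poisson arrivals and a common headway distribution $B$. In each group let the flow ratios be $(1-\varepsilon)/2$ and $(1-\varepsilon)/2-\Delta$, where $\Delta\to0$. Every $\sigma_{g,j}^2$ tends to $v=\mathbb E[B^2]/(2\mathbb E[B])$, and $\gamma\sim\Delta^2/(2v)$. Corollary 3.9 gives the following mean delays for each flow.

| Margin | Asymptotic mean delay |
|---|---|
| $\Delta=\varepsilon^b$ with $0<b<\frac12$ | $(r/4+v)\,\varepsilon^{-1}$ |
| $\Delta^2=2v\,\varepsilon\log(1/\varepsilon)/\tau_0$ | $\frac14\mathbb E[\Gamma^{(\tau_0)}]\,\varepsilon^{-1}$ |
| $\Delta=\varepsilon^b$ with $\frac12\le b<1$ | $(1-b)\,v\,\varepsilon^{-2b}\log(1/\varepsilon)$ |
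| $\Delta=o(\varepsilon)$, including $\Delta=0$ | $(v/\pi)\,\varepsilon^{-2}$ |

The last row uses $\mathbb E[\max(Z_1,Z_2)]=1/\sqrt\pi$. The third row shows that even a margin of $\sqrt\varepsilon$, which is far larger than the spare capacity, is too small for the Gamma limit to hold.

## 5 Conclusions and topics for future research

Under (A1)–(A3), the cycle time seen by an arriving vehicle is asymptotically a Gamma variable conditioned to exceed $c_*$. The non-dominant flows influence it only through this one number. Several questions remain open.

* The limit involves only two moments, whereas our proof needs more than four. We have not determined the weakest moment condition.
* Theorem 3.7 gives no rate of convergence. We have not tested whether Corollary 3.8 improves the light-traffic and heavy-traffic interpolations of [1] at moderate loads.
* Maximum green times, and queues that refill during green, are not covered.

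## Appendix

### A Existence of a steady state

We prove Theorem 2.1. In the state, replace each pair $(a,\ell)$ by the age $\ell-a$. The history of these reduced states depends on a current interarrival time only through the fact that it exceeds its age $b$. Given that history, the residual times are therefore independent, with tails $\mathbb P(A>b+u)/\mathbb P(A>b)$. So the reduced states form a Markov chain, and an invariant law for it yields a steady state.

By (A2) and the absence of atoms, these residual laws are well defined, have no atoms, and are weakly continuous in $b$. Measured from $t_0$, every start of green and every departure of a queued vehicle occurs at a finite sum of all-red times and headways. Almost surely, no arrival coincides with any of these countably many sums. A cycle involves only finitely many vehicles. Hence a small perturbation of the reduced state and the residual times almost surely preserves the relevant order of events, and changes the next reduced state continuously. The reduced chain thus has the weak Feller property.

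Start it with all coordinates zero. By (3.6) and (3.7), the Cesàro averages of its distributions are tight. By the Krylov–Bogolyubov argument, any limit point of these averages is invariant. ∎

### B Proof of Lemma 3.5

Let
$$\Phi_n=\sum_{k=0}^{M-1}(1+a_{n-k,1})\ell_{n-k,1},\qquad\bar\ell=\sum_{k=0}^{M-1}\ell_{-k,1}.$$
By (3.6), there are constants $K_1,\kappa_1$ with $\mathbb E[\Phi_M-\Phi_0\mid\mathcal F_0]\le K_1-\kappa_1\bar\ell$. Put $\eta_1=r/(4K_1)$ and $\tilde V_n=V_n-\eta_1\Phi_n$.

**Step 1: the drift at large states.** We show that there is a $v_0>0$ such that
$$r-\mathbb E\Big[\sum_gJ_g^-+\eta_1(\Phi_M-\Phi_0)\,\Big|\,\mathcal F_0\Big]\ge\frac r2\qquad\text{on }\{V_0>v_0\}. \tag{B.1}$$
By (3.5), $J_n^-\le L_{n,1}\mathbf 1\{0<\underline\rho S_n<L_{n,1}\}$. So $\mathbb E[J_n^-\mid\mathcal H_n]\le K$, and for every $u>0$,
$$\mathbb E[J_n^-\mid\mathcal H_n]\le K/u+u\,\mathbb P(0<\underline\rho S_n<u\mid\mathcal H_n).$$
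Given the other clearing times, the last event confines $T_{n,1}$ to an interval of fixed length. By Lemma 3.1(3), its probability tends to zero as $x_{n,1}\to\infty$. Hence $\mathbb E[J_n^-\mid\mathcal H_n]\to0$ as $x_{n,1}\to\infty$, uniformly in everything else.

Choose $u_0$ so that $\eta_1\kappa_1u_0$ exceeds the uniform bound on $\mathbb E[\sum_gJ_g^-\mid\mathcal F_0]$. Then the inequality in (B.1) holds whenever $\bar\ell>u_0$. If $\bar\ell\le u_0$, then $x_{1,1}\ge V_0-u_0$, and $x_{n+1,1}\ge T_{n,1}-u_0$ for $1\le n<M$. By Lemma 3.1(2), all of $x_{1,1},\dots,x_{M,1}$ tend to infinity in conditional probability as $V_0\to\infty$, again uniformly. Thus $\mathbb E[\sum_gJ_g^-\mid\mathcal F_0]\le r/4$ for large $V_0$, which proves (B.1).

**Step 2: large states are reached.** We show that
$$\liminf_{\varepsilon\to0}\mathbb P(\tilde V_0>v_0)>0 . \tag{B.2}$$
Suppose that this probability tends to zero along a sequence. The $\ell_{n,j}$ are tight by Lemma 3.2, and $\underline\rho\,(t_0-t_{1-M})\le V_0+\bar\ell$. So the state at $t_0$ eventually lies in a fixed bounded set with probability at least $\frac12$.

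Start from a state in that set. Consider a modified system in which each non-dominant flow receives no vehicles after the first one that follows its last green period. The relations (3.4)–(3.6) for the dominant flows remain valid, and so does (3.7). Now $J_n=0$ unless one of these finitely many vehicles is queued at the start of period $n$. That event belongs to $\mathcal H_n$ and occurs at most $\sum_gN_g$ times. Hence $\sum_n\mathbb E[J_n^-]\le K$.

The first inequality in (3.7) gives $\|t_{kM}-t_0\|_2\le K^{(k)}$, with a constant that does not depend on $\varepsilon$. Summing (3.4), we find
$$\mathbb E[\tilde V_{kM}]\ge\tfrac34kr-K-\varepsilon K^{(k)}\ge v_0+2$$
for a suitable fixed $k$ and all small $\varepsilon$. Also $\tilde V_{kM}\le t_{kM}-t_0$. For $u=(K^{(k)})^2$, the event $\{t_{kM}-t_0>u\}$ therefore contributes at most 1 to this expectation. It follows that
$$\mathbb P(\tilde V_{kM}>v_0,\ t_{kM}-t_0\le u)\ge1/u .$$

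The original and modified systems agree until time $t_0+u$ if, in each non-dominant flow, the interarrival time after the retained vehicle exceeds $u+t_0-t_{1-M}$. This event is independent of the modified system. By (A2), its probability is bounded away from zero. So $\mathbb P(\tilde V_{kM}>v_0)\ge\kappa$ in the original system. By stationarity this is a contradiction, and (B.2) follows.

**Step 3: the balance equation.** Suppose that $\mathbb E[C]=o(s)$ along a sequence with $\varepsilon\to0$. Then $y\to0$ in probability. Put $b=1/(10M^2)$. Let $F$ be a smooth nondecreasing function that equals 0 on $(-\infty,b/2]$ and 1 on $[b,\infty)$. The variables $\Lambda^2/s$ are uniformly integrable, so (3.9) gives $\mathbb E[F(y)\Lambda]\to0$.

Define the $\mathcal F_0$-measurable weight $\chi=\mathbf 1\{\tilde V_0>v_0\}(1-F(y))$. Then
$$\mathbf 1\{\tilde V_0>v_0\}=\chi+F(y)-F(y)\mathbf 1\{\tilde V_0\le v_0\}.$$
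The last term vanishes unless $\Phi_0\ge\kappa s$, which has probability $\mathcal O(s^{-q/2})$. Its product with $\Lambda$ thus has mean $\mathcal O(s^{1-q/2})=o(1)$. Furthermore,
$$\mathbb E[\mathbf 1\{\tilde V_0>v_0\}F(y)(\Phi_M-\Phi_0)]\le K_1\mathbb E[F(y)]\to0 .$$
Stationarity, the convexity of $(v-v_0)^+$ and (B.1) now give
$$\begin{aligned}0&\ge\mathbb E\big[\mathbf 1\{\tilde V_0>v_0\}(\tilde V_M-\tilde V_0)\big]\ge\mathbb E[\chi(\tilde V_M-\tilde V_0)]-o(1)\\&\ge\frac r2\,\mathbb E[\chi]+\mathbb E\Big[\chi\Big(\sum_gJ_g^+-\varepsilon C\Big)\Big]-o(1).\end{aligned}$$
By (B.2), $\mathbb E[\chi]$ stays bounded away from zero. We reach a contradiction by showing that, along a subsequence, the last expectation has a nonnegative lower limit.

If $\varepsilon s$ is bounded, this is clear, because $\varepsilon\mathbb E[C]\to0$. Otherwise we may assume that $c_*/s\to1$. Choose $g$ with $\psi_g(c_*)\ge\varepsilon\sqrt{c_*}/M$, and fix $\eta\in(0,\frac12]$. For small $\varepsilon$ and $\varepsilon^{-1/2}\le c_g\le c_*/(4M^2)$, Lemma 3.3 gives
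$$H_g\ge\tfrac12\sqrt{c_g}\,\psi_g(c_*)-E_\eta(a)\ge\varepsilon c_g-E_\eta(a).$$
If $c_g<\varepsilon^{-1/2}$, then $\varepsilon c_g\le\sqrt\varepsilon$. If $c_g>c_*/(4M^2)$ and $\chi>0$, then $Y<bs\le c_g/2$, so $c_g\le2|c_g-Y|$. Combining the three cases, and using Lemma 3.2 with $k=1$, we obtain
$$\mathbb E[\chi(J_g^+-\varepsilon C)]\ge-\sqrt\varepsilon-K\varepsilon\sqrt{1+\mathbb E[C]}-\mathbb E[E_\eta(a)].$$
The middle term is $o(\varepsilon\sqrt s)=o(1)$. Letting $\varepsilon\to0$ and then $\eta\to0$ completes the proof. ∎

## References

[1] M.A.A. Boon, I.J.B.F. Adan, E.M.M. Winands and D.G. Down. Delays at signalized intersections with exhaustive traffic control. *Probability in the Engineering and Informational Sciences* 26 (2012), 337–373. Numbering follows arXiv:1408.0137.

[2] A. Braverman, J.G. Dai and M. Miyazawa. Heavy traffic approximation for the stationary distribution of a generalized Jackson network: the BAR approach. *Stochastic Systems* 7 (2017), 143–196.

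[3] A. Braverman and Z. Scully. Diffusion approximation error for queueing systems with general primitives. arXiv:2407.12716.

[4] E.G. Coffman, A.A. Puhalskii and M.I. Reiman. Polling systems with zero switchover times: a heavy-traffic averaging principle. *Annals of Applied Probability* 5 (1995), 681–719.

[5] E.G. Coffman, A.A. Puhalskii and M.I. Reiman. Polling systems in heavy traffic: a Bessel process limit. *Mathematics of Operations Research* 23 (1998), 257–304.

[6] J.N. Darroch, G.F. Newell and R.W.J. Morris. Queues for a vehicle-actuated traffic light. *Operations Research* 12 (1964), 882–895.

[7] A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems* 72 (2012), 311–359.

[8] A. Gut. *Stopped Random Walks*, 2nd edition. Springer, 2009.

[9] G. Lorden. On excess over the boundary. *Annals of Mathematical Statistics* 41 (1970), 520–527.

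[10] R.D. van der Mei. Distribution of the delay in polling systems in heavy traffic. *Performance Evaluation* 38 (1999), 133–148.

[11] R.D. van der Mei and E.M.M. Winands. A note on polling models with renewal arrivals and nonzero switch-over times. *Operations Research Letters* 36 (2008), 500–505.

[12] G.F. Newell and E.E. Osuna. Properties of vehicle-actuated signals: II. Two-way streets. *Transportation Science* 3 (1969), 99–125.

[13] T.L. Olsen and R.D. van der Mei. Polling systems with periodic server routing in heavy traffic: renewal arrivals. *Operations Research Letters* 33 (2005), 17–25.

[14] R.W. Timmerman and M.A.A. Boon. New vehicle-actuated access algorithms for intersections close to oversaturation. arXiv:2004.01082.
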